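# Non-computable Optimal Equilibria for Multi-dimensional Time-inconsistent Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wang proved that multi-dimensional stopping problems with log sub-additive discounting have an equilibrium that is optimal within a large class. We show that their theorem cannot be made effective, even approximately. Let the state process be a Brownian motion in $\mathbb R^d$, $d\ge2$, and let the discount function be $C^2$, log sub-additive and not exponential. For every $M>1$ we construct an elementary payoff and an arithmetic progression of initial states with the following property: every equilibrium whose values along the progression are computable earns at most $1/M$ of the optimal value on a subsequence of density one. The example persists under small uniform perturbations of the payoff. It rests on a long-range dependence of the optimal value on the payoff, which is absent when $d=1$ or when discounting is exponential.

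## 1 Introduction

An agent who cannot bind his future selves is advised by Strotz [16] to select the best among the plans that they would carry out. For stopping problems under decreasing impatience, such plans are the equilibria of Huang and Nguyen-Huu [7]. Huang and Zhou showed that one equilibrium is best at all states simultaneously, in discrete time [9] and for one-dimensional diffusions [10]. Huang and Wang [8] obtained the corresponding result in any dimension, within a class of finely closed equilibria.

The construction in [8] starts from the intersection of the closures of all equilibria in that class. In dimension one, the analogous intersection reduces to a search over intervals, and it yields explicit formulas in examples [10]. It is natural to ask whether the multi-dimensional theorem can be strengthened to a procedure that finds the optimal equilibrium, or at least one that earns a fixed fraction of its value.

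This paper shows that it cannot, already for planar Brownian motion and hyperbolic discounting. Our main result, Theorem 5.1, holds for Brownian motion in any dimension $d\ge2$ and any $C^2$ log sub-additive discount function that is not exponential. Given a recursively enumerable set $H\subseteq\mathbb N$ and $M>1$, it provides equally spaced states $o_n$, a level $\lambda>0$, and a payoff in two variables that is periodic outside a bounded set, such that
$$
\text{the optimal value at }o_n\text{ is }\le\lambda\ \text{ if }n\in H,\qquad\text{and}\qquad \ge M\lambda\ \text{ if }n\notin H.
$$
The upper bound holds for all equilibria, and even for approximate ones. Both bounds hold on a uniform neighborhood of the payoff, so they do not depend on how ties are broken. They also hold for an elementary payoff with rational coefficients; see Corollary 5.1. The conditions that $d\ge2$ and that discounting is not exponential are both necessary, by Proposition 2.2.

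The mechanism is as follows. Under decreasing impatience, a future self who stops while nearly indifferent harms his earlier selves. This can induce one of them to stop, which in turn harms others. Proposition 3.1 shows that such a chain reaction binds every approximate equilibrium, with no accumulation of errors. We then make the chain reaction run through a Boolean circuit. The main difficulty is to let two signals cross in the plane. We use the fact that the harm vanishes as the delay between the two selves shrinks, so that a fast path transmits very little (Proposition 4.1 and Remark 4.1). Finally, a family of concentric circles amplifies the output of the circuit to the factor $M$.

### 1.1 Related Recent Developments

Bayraktar, Zhang, and Zhou [4] construct an optimal equilibrium for continuous-time Markov chains by successively adding states at which stopping is unavoidable, and they ask about extensions to diffusions. Our notion of forcing is a quantitative version of their idea. Bayraktar, Wang, and Zhou [1, 2] show that the optimal value can be discontinuous in the model. In [3] they obtain a convergent binomial approximation in dimension one by passing to approximate equilibria. The obstruction found here is of a different kind, since it survives both perturbation of the payoff and that relaxation. Wang and Zhou [17] give a convergent algorithm for *weak* equilibria of multi-dimensional diffusions on a *finite* horizon. We know of no earlier non-computability result for optimal equilibria.

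Several ingredients are borrowed. That one self's early stopping can provoke another's goes back to O'Donoghue and Rabin [12]. Cairns [5] runs Turing machines on periodic circuits with a finite perturbation to prove undecidability for three-dimensional sandpiles. Crossing wires is the known obstacle for planar sandpiles; see [5, 11]. The use of small obstacles that act through their capacities is classical; see Rauch and Taylor [15].

### 1.2 Organization of the Paper

Section 2 fixes the model and treats the two cases in which the optimal value is local. Section 3 studies forced stopping. Section 4 embeds circuits in the stopping problem, and Section 5 proves the main result. Two technical proofs are given in the appendices.

## 2 The Setup and Preliminaries

Let $X$ be a standard Brownian motion in $\mathbb R^d$. A *payoff* is a bounded continuous function $f:\mathbb R^d\to[0,\infty)$. The following is in force throughout.

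**Assumption 2.1.** The discount function $\delta:[0,\infty)\to[0,1]$ is $C^2$ and nonincreasing, with $\delta(0)=1$, $\delta(\infty)=0$, and
$$
\gamma(s,t):=\delta(s+t)-\delta(s)\delta(t)\ge0\qquad\forall s,t\ge0 .
$$

Put $\ell:=-\delta'(0)$. Then $\ell>0$ and, for some $c,C>0$,
$$
\delta(t)\ge e^{-\ell t},\qquad |\delta'|\le \ell,\qquad 1-\delta(t)\ge c\,(t\wedge1),\qquad \gamma(s,t)\le Cst. \tag{2.1}
$$
Indeed, $\delta'+\ell\delta=\partial_s\gamma(0,\cdot)\ge0$ gives the first two bounds. The first forces $\ell>0$, and the third follows. The last holds on $[0,1]^2$ because $\gamma$ is $C^2$ and vanishes on the axes, and elsewhere because $\gamma\le\ell(s\wedge t)$.

If $\delta$ is not exponential, then $\delta'+\ell\delta$ is positive somewhere. Hence there are $c,s_0>0$ and $0<t_1<t_2$ with
$$
\gamma(s,t)\ge cs\qquad\text{for } s\le s_0,\ t\in[t_1,t_2]. \tag{2.2}
$$

### 2.1 Optimal Equilibria

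For a Borel set $R$, let $\tau_R:=\inf\{t\ge0:X_t\in R\}$ and $\rho_R:=\inf\{t>0:X_t\in R\}$. With zero reward for never stopping, define
$$
V_f(x,R):=\mathbb E^x[\delta(\tau_R)f(X_{\tau_R})],\qquad J_f(x,R):=\mathbb E^x[\delta(\rho_R)f(X_{\rho_R})].
$$
Since $\gamma\ge0$, the strong Markov property gives
$$
V_f(x,R)\ge \mathbb E^x[\delta(\tau)V_f(X_\tau,R)]\qquad\text{for all stopping times }\tau\le\tau_R. \tag{2.3}
$$

The set $R$ is an *equilibrium* if $f\le J_f(\cdot,R)$ off $R$ and $f\ge J_f(\cdot,R)$ on $R$. Its value $f\vee J_f(\cdot,R)$ then equals $V_f(\cdot,R)$. Following [3], but without requiring closedness, we call $R$ an *$\eta$-equilibrium* if $V_f(\cdot,R)\ge f-\eta$. Every equilibrium has this property. As in [8], $\widetilde{\mathcal E}$ denotes the class of finely closed equilibria $R$ for which $\overline R\setminus R$ is semipolar.

**Proposition 2.1** ([8], Theorem 4.1 and Proposition 4.1). *Let $f$ be a payoff.*

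*(i) Some $R_\star\in\widetilde{\mathcal E}$ attains $V_f^\star(x):=\sup_{R\in\widetilde{\mathcal E}}V_f(x,R)$ at every $x$.*

*(ii) If $R$ is closed and $V_f(\cdot,R)\ge f$, then $R$ contains a finely closed equilibrium $R'$ with $R\setminus R'$ polar.*

In (ii), $R'$ belongs to $\widetilde{\mathcal E}$ and has value $f\vee J_f(\cdot,R)$. Therefore
$$
R\text{ closed and }V_f(\cdot,R)\ge f\quad\Longrightarrow\quad V_f^\star\ge V_f(\cdot,R). \tag{2.4}
$$

We also use a classical fact (see [13, Chapter I]). If $U_f(x):=\sup_\tau\mathbb E^x[e^{-\ell\tau}f(X_\tau)]$, then $\{U_f=f\}$ is closed and its entry time attains the supremum.

### 2.2 Two Cases in Which the Optimal Value Is Local

**Proposition 2.2.** *Suppose that $d=1$ or that $\delta$ is exponential. For $0<a<b$ and $\varepsilon>0$ there is $L$ such that $|V^\star_f(x)-V^\star_{f'}(x)|\le\varepsilon$ whenever $f,f'$ are payoffs with values in $[a,b]$ that agree on $B(x,L)$.*

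*Proof.* If $\delta$ is exponential, then $V_f^\star=U_f$ by (2.4). The difference is thus at most $b\,\mathbb E^x[\exp(-\ell\tau_{B(x,L)^c})]$.

If $d=1$, then $\widetilde{\mathcal E}$ consists of the closed sets $R$ with $V_f(\cdot,R)\ge f$. Keeping only the component of $R^c$ that contains $x$, we see that $V_f^\star(x)$ is the supremum of $V_f(x,O^c)$ over the open intervals $O$, possibly empty, with $V_f(\cdot,O^c)\ge f$. If such an interval contains $(y-k,y+k)$, then $a\le f(y)\le b\,\mathbb E^0[\delta(\tau_{\{-k,k\}})]$. This bounds $k$ in terms of $a,b,\delta$. Hence $V_f^\star(x)=V_{f'}^\star(x)$ for large $L$. ∎

## 3 Forced Stopping

**Definition 3.1.** A *layout* consists of a closed set $W$, countably many closed *pieces* $(K_i)_{i\in I}$, and a uniformly continuous payoff $f$, subject to two conditions.

- The sets $W$ and $K_i$ are at mutual distances at least $3a$ for some $a>0$, and $\sup_x\mathbb E^x[\tau_W]<\infty$.
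- We have $\inf f>0$, $f\le1$, $f=1$ on $W$, and, with $Z:=W\cup\bigcup_iK_i$,
$$
f(x)=\mathbb E^x[e^{-2\ell\tau_Z}f(X_{\tau_Z})]\qquad\forall x. \tag{3.1}
$$

For $S\subseteq I$, write $F_S:=W\cup\bigcup_{i\in S}K_i$ and $V_S:=V_f(\cdot,F_S)$. Note that $V_S$ depends only on the values of $f$ on $F_S$. We abbreviate $\langle\tau\rangle_x:=\mathbb E^x[\tau\wedge1]$.

**Definition 3.2.** A set $S\subseteq I$ *forces* $i\notin S$ with constant $c_0>0$ if
$$
\mathbb E^x[\delta(\tau)f(X_\tau)]\le f(x)-c_0\langle\tau\rangle_x\qquad\text{for all }x\in K_i\text{ and all stopping times }\tau\le\tau_{F_S}. \tag{3.2}
$$

**Remark 3.1.** It suffices to check (3.2) when $X_\tau\in Z$. Indeed, by (3.1), $\gamma\ge0$ and (2.1), postponing $\tau$ until the next entry to $Z$ does not decrease the left side.

**Proposition 3.1.** *Consider a layout, a constant $c_0>0$, and sets $\emptyset=A_0\subseteq A_1\subseteq\cdots\subseteq I$ with union $A$. Suppose that*

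*(a) each $i\in A_{k+1}\setminus A_k$ is forced, with constant $c_0$, by a subset of $A_k$;*

*(b) $V_A\ge f+c_0$ on $K_i$ for each $i\notin A$.*

*Then for every $\varepsilon>0$ there is $\eta>0$ such that every payoff $\tilde f$ with $\|\tilde f-f\|_\infty\le\eta$ satisfies*
$$
V^\star_{\tilde f}\ge V_A-\varepsilon,\qquad\text{and}\qquad V_{\tilde f}(\cdot,R)\le V_A+\varepsilon\ \text{ for every $\eta$-equilibrium $R$ for }\tilde f .
$$

*Proof.* Doob's inequality gives, for any stopping time $\tau$ and $\varrho>0$,
$$
\mathbb P^x\Big(\sup_{s\le\tau}|X_s-x|\ge\varrho\Big)\le(1+d\varrho^{-2})\langle\tau\rangle_x. \tag{3.3}
$$
Since $f$ and $\delta$ are bounded and uniformly continuous, (3.3) and the strong Markov property yield a function $\omega$, with $\omega(0+)=0$, that has the following property. If $\tau\le\tau_R$ and $\langle\tau_R\rangle_{X_\tau}\le\beta$ on $\{\tau<\tau_R\}$, then
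$$
\big|V_f(x,R)-\mathbb E^x[\delta(\tau)f(X_\tau)]\big|\le\omega(\beta)\,\mathbb P^x(\tau<\tau_R). \tag{3.4}
$$
Below, $o(1)$ refers to $\eta\to0$ and is uniform in $x$, $\tilde f$ and $R$.

*Step 1. Every $\eta$-equilibrium $R$ for $\tilde f$ stops promptly on $F_A$.* We have $V_f(\cdot,R)\ge f-3\eta$. On $W$ this gives $\mathbb E^x[1-\delta(\tau_R)]\le3\eta$, so $\langle\tau_R\rangle_x\le3\eta/c$ by (2.1). Put
$$
C_1:=1+da^{-2},\qquad C_2:=\max\{3/c,\ 6(1+C_1)/c_0\},
$$
and take $\eta$ so small that $C_1\omega(C_2\eta)\le c_0/2$. We prove by induction that $\langle\tau_R\rangle_x\le C_2\eta$ on $F_{A_k}$.

Let $S\subseteq A_k$ force $i$, let $x\in K_i$, and put $\tau:=\tau_R\wedge\tau_{F_S}$. By (3.3), $\mathbb P^x(\tau<\tau_R)\le C_1\langle\tau\rangle_x$. Then (3.2), (3.4) and the induction hypothesis give
$$
f(x)-3\eta\le V_f(x,R)\le f(x)-c_0\langle\tau\rangle_x+C_1\omega(C_2\eta)\langle\tau\rangle_x .
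$$
Hence $\langle\tau\rangle_x\le6\eta/c_0$, and $\langle\tau_R\rangle_x\le(1+C_1)\langle\tau\rangle_x\le C_2\eta$.

*Step 2. The upper bound.* By (2.3), (b) and (3.1),
$$
V_A(x)\ge f(x)+c_0\,\mathbb E^x[\delta(\tau_Z);\,X_{\tau_Z}\notin F_A]\ge f(x)\qquad\forall x. \tag{3.5}
$$
Take $\tau:=\tau_R\wedge\tau_{F_A}$. Step 1, (3.4), (3.5) and (2.3) yield
$$
V_{\tilde f}(x,R)\le\mathbb E^x[\delta(\tau)V_A(X_\tau)]+o(1)\le V_A(x)+o(1).
$$

*Step 3. The lower bound.* The closed set $T:=\{U_{\tilde f}=\tilde f\}$ satisfies $V_{\tilde f}(\cdot,T)\ge U_{\tilde f}\ge\tilde f$, by (2.1). Step 1 thus gives $\langle\tau_T\rangle_x=o(1)$ on $F_A$.

For $x\in T$ we have $\tilde f(x)\ge\mathbb E^x[e^{-\ell\tau_Z}\tilde f(X_{\tau_Z})]$. Comparison with (3.1) shows that
$$
\mathbb E^x[e^{-\ell\tau_Z}-e^{-2\ell\tau_Z}]\le2\eta/\inf f .
$$
Since $\mathbb E^x[\tau_Z]$ is bounded, it follows that $\langle\tau_Z\rangle_x=o(1)$ on $T$.

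Let $R:=\{x\in T:\operatorname{dist}(x,F_A)\le a\}$, which is closed. By (3.3) and the separation of the pieces,
$$
\langle\tau_R\rangle_x=o(1)\text{ on }F_A,\qquad \langle\tau_{F_A}\rangle_x=o(1)\text{ on }R,\qquad \mathbb P^x(X_{\tau_Z}\in F_A)=o(1)\text{ on }T\setminus R .
$$
Applying (3.4) to both $R$ and $F_A$ at the time $\tau_R\wedge\tau_{F_A}$ gives $V_{\tilde f}(\cdot,R)=V_A+o(1)$. By (3.5), $V_A\ge f+c_0-o(1)$ on $T\setminus R$. So $V_{\tilde f}(\cdot,R)\ge\tilde f$ on all of $T$ when $\eta$ is small. Now (2.3) with $\tau=\tau_T$ gives $V_{\tilde f}(\cdot,R)\ge V_{\tilde f}(\cdot,T)\ge\tilde f$ everywhere, and (2.4) completes the proof. ∎

## 4 Embedding a Circuit in the Stopping Problem

From now on $d\ge2$ and $\delta$ is not exponential. We work in the plane of the first two coordinates, and extend sets and functions to $\mathbb R^d$ by ignoring the others. Balls and distances refer to this plane. Stopping times may still depend on all coordinates.

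### 4.1 Periodic Circuits

A *circuit* is a set of edges of $\mathbb Z^2$, each with an orientation, in which every vertex has one of three types.

- At an *OR gate*, all outgoing edges fire once some incoming edge has fired.
- An *AND gate* has two incoming edges, and all outgoing edges fire once both have fired.
- A *crossing* has one horizontal and one vertical incoming edge, and two outgoing edges. Each outgoing edge fires once the incoming edge collinear with it has fired.

One edge may be declared the *seed*, and it fires at the start. An edge *fires* if it does so after finitely many steps. Without a seed, nothing fires. Recall that a set is *recursively enumerable* if some algorithm lists its elements.

**Lemma 4.1.** *Let $H\subseteq\mathbb N$ be recursively enumerable. There are $N\ge1$, an $N\mathbb Z^2$-periodic circuit, a seed, and an edge $e_*$, such that for $n\in\mathbb N$ the edge $e_*+(nN,0)$ fires if and only if $n\in H$. No other edge meets the head of $e_*$, and the seed is not a periodic copy of $e_*$.*

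*Proof.* Take a one-tape Turing machine that starts on a blank two-sided tape, runs forever, and at some time marks cell $n$ if and only if $n\in H$. Include the head state in the tape symbols. The symbol in cell $i$ at time $t+1$ is then a function $\phi$ of those in cells $i-1,i,i+1$ at time $t$. Initially cell $0$ holds a symbol $a_0$, and all others hold the blank $\square$. For all $(i,t)\in\mathbb Z^2$ impose the implications
$$
\begin{aligned}
&\mathsf{start}(i,t)\Rightarrow [a_0](i,t),\ \mathsf{left}(i-1,t),\ \mathsf{right}(i+1,t);\\
&\mathsf{left}(i,t)\Rightarrow[\square](i,t),\ \mathsf{left}(i-1,t);\qquad \mathsf{right}(i,t)\Rightarrow[\square](i,t),\ \mathsf{right}(i+1,t);\\
&[a](i-1,t)\wedge[a'](i,t)\wedge[a''](i+1,t)\Rightarrow[\phi(a,a',a'')](i,t+1);\\
&[a](i,t)\Rightarrow\mathsf{out}(i,t)\ \text{ for marked }a;\qquad \mathsf{out}(i,t)\Rightarrow\mathsf{out}(i,t-1).
\end{aligned}
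$$
From $\mathsf{start}(0,0)$ one derives $[a](i,t)$ exactly when $t\ge0$ and cell $i$ holds $a$ at time $t$. Hence $\mathsf{out}(n,0)$ is derivable exactly when $n\in H$.

Express these implications by a periodic network of AND and OR gates of degree at most three. Feed each $\mathsf{start}(i,t)$ from an OR gate without inputs, and lead each $\mathsf{out}(i,t)$ into an OR gate without outputs. Modulo translations the network is finite. Draw it on the torus using axis-parallel polygonal paths with rational corners, in general position and with the prescribed displacements. Lift the drawing to the plane and clear denominators. Intersections become crossings, and the remaining lattice points along the paths become OR gates with one input. The seed is an edge feeding $\mathsf{start}(0,0)$, and $e_*$ is the last edge of the path from $\mathsf{out}(0,0)$ to its terminal gate. ∎

### 4.2 The Influence of One State on Another

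For $0<h<1/10$, define
$$
W:=\{x:\ x_1+x_2\in\mathbb Z\text{ or }x_1-x_2\in\mathbb Z\}\setminus\bigcup_{v\in\mathbb Z^2}B(v,h).
$$
The diagonal lines cut the plane into open squares, which we call *rooms*. Each room has exactly one lattice edge as a diagonal. The two endpoints of that edge are the *doors* of the room. Four rooms meet at each door.

Put $\zeta:=\tau_W$. As $W$ contains a fixed periodic array of segments, we have, uniformly in $x$ and $h$,
$$
\mathbb P^x(\zeta\le t)\ge c(t)>0,\qquad \mathbb P^x(\zeta>t)\le Ce^{-ct}\qquad(t>0).
$$
In particular $\mathbb E^x[\tau]\le C\langle\tau\rangle_x$ for stopping times $\tau\le\zeta$. For such $\tau$, Doob's inequality gives
$$
\mathbb P^x\Big(\sup_{s\le\tau}|X_s-x|\ge n\Big)\le Cn^{-2}\langle\tau\rangle_x. \tag{4.1}
$$

Let $p_s$ and $G$ be the transition density and the Green function of planar Brownian motion killed on $W$. Define
$$
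u(x):=\mathbb E^x[\delta(\zeta)],\qquad \psi(s,y):=\mathbb E^y[\gamma(s,\zeta)],\qquad w(x,y):=\int_0^\infty p_s(x,y)\psi(s,y)\,ds .
$$
Note that $\inf u>0$. In any layout with this $W$, the strong Markov property at $\tau:=\tau_{F_S}$ gives
$$
u(x)-V_S(x)=\mathbb E^x\big[\psi(\tau,X_\tau)+\delta(\tau)(u-f)(X_\tau);\ \tau<\zeta\big]. \tag{4.2}
$$
Thus $\psi(s,y)$ is the loss that an indifferent self causes by stopping at $y$, as judged $s$ units of time earlier.

Fix a small $r>0$ and write $\Lambda:=\log(1/r)$. A *site* is a point $x$ of a lattice edge at distance $r_x\in\{r,r^2\}$ from an endpoint $v_x$. Its room is denoted by $Q_x$. The next result is proved in Appendix A.

**Proposition 4.1.** *There are $c,C>0$, depending only on $\delta$, such that the following holds for small $r$ and $h\le h_0(r)$, with further constants $c_r,C_r>0$ independent of $h$. Let $x\ne y$ be sites, and put $k(x,y):=h^4r_y^2\,(r_x^{-2}+r_y^{-2})$.*

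*(i) If $Q_x\ne Q_y$ and $v_x=v_y$, then $c\,k(x,y)\le w(x,y)\le C\Lambda\,k(x,y)$.*

*(ii) If $Q_x\ne Q_y$ share a door and $v_x\ne v_y$, then $w(x,y)\le C\Lambda^2r^2\,k(x,y)$.*

*(iii) The sum of $w(x,y)$ over all sites $y$ whose rooms share no door with $Q_x$ is at most $C_rh^6$.*

*(iv) If $Q_x=Q_y$, then $w(x,y)\ge c_r$.*

Given a circuit, place two sites on each of its edges: a *receiver* near the tail and a *transmitter* near the head. Both are at distance $r$ from their vertex, with two exceptions at each crossing. There, the receiver of the horizontal outgoing edge and the transmitter of the vertical incoming edge are at distance $r^2$. Let $I^\circ$ be the set of these sites.

Give each receiver the strength $b_z:=h$. Give each transmitter the strength $b_z:=r^{-2}$ if $r_z=r$, and $b_z:=r^{-3}$ if $r_z=r^2$. For $S\subseteq I^\circ$, put
$$
\Sigma_z(S):=\sum_{y\in S\setminus\{z\}}b_y\,w(z,y).
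$$

**Lemma 4.2.** *One can fix $r$ and $h$ so that every circuit admits thresholds $(\theta_z)_{z\in I^\circ}$ with the following properties.*

*(i) The receiver of the seed has threshold $-1$. Every other threshold is at least $h^4$ and depends only on the position of $z$ and the shape of the circuit at $v_z$.*

*(ii) The set $A^\circ$ of sites on edges that fire is the union of sets $\emptyset=A_0^\circ\subseteq A_1^\circ\subseteq\cdots$ with $\Sigma_z(A_k^\circ)\ge\theta_z+h^4$ for $z\in A^\circ_{k+1}\setminus A^\circ_k$.*

*(iii) $\Sigma_z(A^\circ)\le\theta_z-h^4$ for $z\in I^\circ\setminus A^\circ$.*

*Proof.* Let $x$ be a receiver, and let $y$ be the transmitter of an edge entering $v_x$. By Proposition 4.1(i), the weight $h^{-4}b_yw(x,y)$ lies between $c$ and $C\Lambda$ times the corresponding entry of this table:

| | $r_y=r$ | $r_y=r^2$ |
|---|---|---|
| $r_x=r$ | $r^{-2}$ | $r^{-3}$ |
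| $r_x=r^2$ | $r^{-4}$ | $r^{-3}$ |

Consider all other sites outside $Q_x$. By Proposition 4.1(i)–(iii), for small $h$ their total weight is at most $C\Lambda^2r^{-1}$ if $r_x=r$, and at most $C\Lambda^2r^{-2}$ if $r_x=r^2$. Here the receivers contribute only $C_rh$. Define
$$
h^{-4}\theta_x:=\begin{cases}
r^{-3/2}&\text{at an OR gate},\\
w_1+w_2-r^{-3/2}&\text{at an AND gate with input weights }w_1,w_2,\\
r^{-7/2}&\text{for the horizontal output of a crossing},\\
r^{-5/2}&\text{for the vertical output of a crossing}.
\end{cases}
$$
Take $r$ small. In each case, if $S$ contains the transmitters of inputs that suffice to fire the edge of $x$, then $\Sigma_x(S)\ge\theta_x+h^4$. If $S$ contains no such set of transmitters and no site of $Q_x$, then $\Sigma_x(S)\le\theta_x-h^4$.

Give each transmitter $y$ the threshold $h^2$. The receiver on its own edge contributes at least $c_rh$ to $\Sigma_y$. All other sites together contribute at most $C_rh^4$. For small $h$ these quantities exceed $h^2+h^4$ and fall below $h^2-h^4$, respectively.

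Finally, reset the threshold of the seed's receiver to $-1$. Order the sites of $A^\circ$ by the firing times of their edges, with each receiver one step before its transmitter. Then (ii) and (iii) follow. ∎

**Remark 4.1.** The crossing works because the two rows of the table rank the columns in opposite orders. No kernel of product form can do this, whatever the strengths. The sum $r_x^{-2}+r_y^{-2}$ arises because $\psi(s,y)$ vanishes linearly at $s=0$.

### 4.3 From Thresholds to Payoffs

With $r$ and $h$ fixed, take $\kappa>0$ and define, for $z\in I^\circ$,
$$
K_z:=\overline B\big(z,e^{-\pi/(\kappa b_z)}\big),\qquad f:=u(z)-\kappa\theta_z\ \text{ on }K_z. \tag{4.3}
$$
The proof of the next lemma is in Appendix B.

**Lemma 4.3.** *There are $\kappa,c_0>0$ and $n_1\in\mathbb N$, independent of the circuit, with the following properties. On every disc, $\frac12\inf u\le f\le1$. On every disc except that of the seed's receiver, $f\le u$. Moreover, in any layout whose pieces are the discs (4.3) and possibly further sets at distance at least $n_1$ from $I^\circ$, the following holds for $z\in I^\circ\setminus S$.*

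*(i) If $S\subseteq I^\circ$ and $\Sigma_z(S)\ge\theta_z+h^4$, then $S$ forces $z$ with constant $c_0$.*

*(ii) If $S\subseteq I$ and $\Sigma_z(S\cap I^\circ)\le\theta_z-h^4$, then $V_S\ge f+c_0$ on $K_z$.*

## 5 Non-computability of the Optimal Value

Fix $M>1$ and a recursively enumerable set $H$. The parameters will be chosen in the order $m$; $r,h$; $\kappa,n_1$; $\varepsilon$; $n_2$; $\eta$.

### 5.1 Amplifying the Output

For a planar Brownian motion started at the origin, let $T_k$ be the time between its first visits to the circles of radii $k-1$ and $k$. The $T_k$ are independent. Put $\alpha_k:=\mathbb E[\delta(T_k)]$.

**Lemma 5.1.** *There is $m$ with $\mathbb E[\delta(T_1+\dots+T_m)]\ge8M\alpha_1\cdots\alpha_m$.*

*Proof.* As $k\to\infty$, $T_k$ converges in law to the hitting time of a line at distance one, which has a positive density. By (2.2), the ratios $\mathbb E[\delta(T_{2k-1}+T_{2k})]/(\alpha_{2k-1}\alpha_{2k})$ converge to a limit greater than $1$. For even $m$, independence and $\gamma\ge0$ show that $\mathbb E[\delta(T_1+\dots+T_m)]/(\alpha_1\cdots\alpha_m)$ is at least the product of the first $m/2$ ratios. ∎

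Shrink space by the factor $4m$ and replace $\delta(t)$ by $\delta(16m^2t)$. By Brownian scaling this gives an equivalent problem, in which Lemma 5.1 holds for the radii $k/(4m)$. We apply Section 4 to this problem.

Take the circuit of Lemma 4.1 and dilate it by an integer factor, subdividing its edges by OR gates. The first segment of the old seed is the new seed, and $N$ now denotes the new period. The edge $e_*$ becomes a straight chain, the *output wire*. Let $o$ be the point on the continuation of this wire at distance $n_1+\frac12$ beyond its end. It is the center of a room, and this room contains the circles
$$
\Gamma_k:=\partial B\big(o,k/(4m)\big),\qquad 1\le k\le m .
$$
The pieces of our layout are the discs (4.3) and all $N\mathbb Z^2$-translates of these circles. Given $n_2>n_1+1$, we choose the dilation so large that $B(o,n_2)$ meets no pieces other than $\Gamma_1,\dots,\Gamma_m$ and the discs of the output wire. All circles are then at distance at least $n_1$ from $I^\circ$.

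Let $S_k$ consist of the discs of the output wire and the circles $\Gamma_j$ with $j>k$. Put $f:=1$ on $W$. Given $\varepsilon>0$, define successively
$$
f:=V_{S_k}+\varepsilon\quad\text{on }\Gamma_k,\qquad k=m,m-1,\dots,1. \tag{5.1}
$$
Copy these values periodically, and extend $f$ off $Z$ by (3.1).

Every point of $Z$ is regular for $Z$ and $f|_Z$ is continuous, so $f$ is continuous. Let $f_0$ be the payoff constructed in the same way without a seed. It is periodic. On $Z$, it differs from $f$ only on one disc, where $f>f_0$. Hence $f-f_0$ is nonnegative and vanishes at infinity, and both payoffs are uniformly continuous.

**Lemma 5.2.** *For all sufficiently small $\varepsilon$, independently of $n_2$:*

*(i) $\frac12(\inf u)^{m+1}\le f\le u-2\varepsilon$ on each $\Gamma_k$;*

*(ii) $f\le V_{S_k}+\varepsilon$ on $Z\cap B(o,n_2)$ for each $k$.*

*In particular, $f$ and $f_0$ both define layouts.*

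*Proof.* The lower bound in (i) follows by induction from $V_S\ge\inf u\cdot\inf_{F_S}f$.

Apply (4.2) with $S=S_m$ and $x\in\overline B(o,1/4)$. The integrand is nonnegative, since $f\le u$ on the discs of the output wire. With probability bounded below, the path runs through a fixed thin tube to the last transmitter disc of the wire and first hits it at a time in $[s_0/2,s_0]$. On this event $\psi(\tau,X_\tau)$ is bounded below, by (2.2). Hence
$$
V_{S_m}\le u-\beta_1\quad\text{on }\overline B(o,1/4), \tag{5.2}
$$
with $\beta_1>0$ independent of $\varepsilon$ and $n_2$.

Next let $2\le k\le m$, and let $x$ lie on or inside $\Gamma_{k-1}$. Put $\sigma:=\tau_{\Gamma_k}$ and $\tau:=\tau_{F_{S_k}}$. By (5.1),
$$
V_{S_k}(x)-V_{S_{k-1}}(x)=\mathbb E^x[\gamma(\sigma,\tau-\sigma)f(X_\tau)]-\varepsilon\,\mathbb E^x[\delta(\sigma)]\ge\beta_2-\varepsilon .
$$
Here $\beta_2>0$ is independent of $\varepsilon$ and $n_2$. To obtain it, use (2.2) and the lower bound on $f$ on the event that $\sigma\in[s_0/2,s_0]$, $\tau-\sigma\in[t_1,t_2]$, and the path stays in the room of $o$ before $\tau$.

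Take $\varepsilon\le\min\{\beta_1/3,\beta_2\}$. For $j\le k$ we then have $f=V_{S_j}+\varepsilon\le V_{S_k}+\varepsilon$ on $\Gamma_j$. The rest of $Z\cap B(o,n_2)$ lies in $F_{S_k}$, where $f=V_{S_k}$. This proves (ii). Taking $k=m$ and using (5.2) completes (i). ∎

### 5.2 The Main Result

**Theorem 5.1.** *Let $X$ be a Brownian motion in $\mathbb R^d$, $d\ge2$. Let $\delta$ satisfy Assumption 2.1 and not be exponential. For every recursively enumerable $H\subseteq\mathbb N$ and every $M>1$, there exist an integer $L\ge1$, constants $\lambda,\eta>0$, and a payoff*
$$
f(x)=f_0(x_1,x_2)+f_1(x_1,x_2),
$$
*where $f_0>0$ is continuous and $L\mathbb Z^2$-periodic and $f_1\ge0$ is continuous with compact support in $\mathbb R^2$, with the following properties. Put $o_n:=(nL,0,\dots,0)$ for $n\in\mathbb N$. For every payoff $\tilde f$ with $\|\tilde f-f\|_\infty\le\eta$:*

*(i) if $n\in H$, then $V_{\tilde f}(o_n,R)\le\lambda$ for every $\eta$-equilibrium $R$ for $\tilde f$, and in particular $V^\star_{\tilde f}(o_n)\le\lambda$;*

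*(ii) if $n\notin H$, then $V^\star_{\tilde f}(o_n)\ge M\lambda$.*

*Moreover, $V^\star_{f_0}(o_n)\ge M\lambda$ for all $n$.*

*Proof.* Use the layout of Section 5.1, with $\lambda:=u(o)/(2M)$ and with $\varepsilon\le\lambda/(4m)$ as in Lemma 5.2. Let $A$ consist of $A^\circ$ and of the circles attached to those copies of the output wire that fire. We check the hypotheses of Proposition 3.1. For the discs they follow from Lemmas 4.2 and 4.3. For the circles, it suffices by periodicity to discuss the copy around $o$.

Let $x\in\Gamma_k$ and $\tau\le\tau_{F_{S_k}}$ with $X_\tau\in Z$. By Lemma 5.2(ii), (2.3) and (4.1),
$$
\begin{aligned}
\mathbb E^x[\delta(\tau)f(X_\tau)]&\le V_{S_k}(x)+\varepsilon\,\mathbb E^x[\delta(\tau)]+\mathbb P^x\big(X_\tau\notin B(o,n_2)\big)\\
&\le f(x)-(c\varepsilon-Cn_2^{-2})\langle\tau\rangle_x .
\end{aligned}
$$
So $S_k$ forces $\Gamma_k$ when $n_2$ is large. If the wire fires, we add $\Gamma_m,\dots,\Gamma_1$ in the $m$ steps after its last disc. This gives (a).

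If the wire does not fire, then $F_A$ and $W$ agree in $B(o,n_2)$. By (4.1), for large $n_2$,
$$
V_A\ge u-\varepsilon\quad\text{on }\overline B(o,1/4). \tag{5.3}
$$
Together with Lemma 5.2(i), this gives $V_A\ge f+\varepsilon$ on the circles, which is (b).

We now evaluate $V_A(o)$. If the wire does not fire, (5.3) gives $V_A(o)\ge2M\lambda-\lambda/4$. Suppose that it fires. Let $\bar f_k$ be the average of $f$ over $\Gamma_k$, and let $\bar u$ be the average of $u$ over $\Gamma_m$. From a rotation-invariant starting distribution, the first hitting point of a larger circle is uniform and independent of the hitting time. Therefore
$$
V_A(o)=\alpha_1\bar f_1,\qquad \bar f_k=\alpha_{k+1}\bar f_{k+1}+\varepsilon\ \ (k<m),\qquad \bar f_m\le\bar u .
$$
For the same reason, (2.3) and Lemma 5.1 give $u(o)\ge8M\alpha_1\cdots\alpha_m\bar u$. Hence
$$
V_A(o)\le\frac{u(o)}{8M}+m\varepsilon\le\frac\lambda2 .
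$$

The wire attached to $o+(nN,0)$ fires exactly when $n\in H$. Proposition 3.1, with accuracy $\lambda/2$, now yields (i) and (ii) at these points. The same argument applies to $f_0$ with $A=\emptyset$ and gives the last assertion.

Finally, move $o$ to the origin and undo the scaling, so that $L=4mN$. To obtain compact support, replace $f$ by $f_0+(f-f_0-\eta/2)^+$ and halve $\eta$. ∎

**Remark 5.1.** Take $H=\mathbb N$. Then raising a periodic payoff on a bounded part of the plane divides the optimal value by at least $M$ at states arbitrarily far away. By Proposition 2.2, this is impossible if $d=1$ or if $\delta$ is exponential.

### 5.3 A Consequence for Computable Equilibria

A real sequence $(\phi_n)$ is *computable* if an algorithm, given $n$ and $k$, returns $\phi_n$ with error at most $2^{-k}$.

**Corollary 5.1.** *Let $X$ and $\delta$ be as in Theorem 5.1, and let $M>1$. There are an integer $L$, an $L\mathbb Z^2$-periodic trigonometric polynomial $P$, and a polynomial $Q$, both with rational coefficients, such that the payoff*
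$$
f(x)=P(x_1,x_2)+Q(x_1,x_2)\,e^{-x_1^2-x_2^2}
$$
*has the following property. Every computable sequence with $\phi_n\le V^\star_f(o_n)$ for all $n$ satisfies*
$$
\phi_n\le V^\star_f(o_n)/M\qquad\text{for all $n$ in a set of density one.}
$$
*The same conclusion holds for $\phi_n=V_f(o_n,R)$, whenever $R$ is an equilibrium for which this sequence is computable.*

*Proof.* We use a simple set in the sense of Post [14]. For each $k$, put into $H$ the first number greater than $2^k$, if any, that is listed by the $k$-th enumeration algorithm. Then $H$ is recursively enumerable, has density zero, and meets every infinite recursively enumerable set.

Apply Theorem 5.1 to $H$. The functions $P$ are dense among the continuous $L\mathbb Z^2$-periodic functions, and the functions $Qe^{-x_1^2-x_2^2}$ are dense in $C_0(\mathbb R^2)$. So (i) and (ii) hold for a positive payoff of the stated form.

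In both cases of the corollary, $\{n:\phi_n>\lambda\}$ is recursively enumerable, and it is disjoint from $H$ by (i). It is therefore finite. By (ii), $\phi_n\le\lambda\le V_f^\star(o_n)/M$ for all but finitely many $n\notin H$. ∎

**Remark 5.2.** For $d=2$ and $\delta(t)=1/(1+t)$, all data in Corollary 5.1 are given by finite formulas, yet no algorithm approximates every $V^\star_f(o_n)$ within a fixed factor smaller than $\sqrt M$. This does not exclude convergent iterations, but it excludes a computable error bound for them. The period $L$ and the tolerance $\eta$ are not quantified here, and we make no claim about payoffs with additional structure, such as convexity.

## A Proof of Proposition 4.1

Constants $c,C$ depend only on $\delta$, and $h$ is small in terms of $r$. We use the following standard *quadrant estimate*, obtained by squaring the complex coordinate. A Brownian motion started in a quadrant at distance $\varrho$ from the apex reaches distance $\varrho'$ before leaving the quadrant with probability at most $C\min\{\varrho/\varrho',\varrho'/\varrho\}^2$.

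For a site $x$, write $v_x'$ for the door of $Q_x$ other than $v_x$.

*Step 1. Hitting the doors.* Let $\pi_v(x)$ be the probability of hitting $B_v:=\overline B(v,2h)$ before $W$. A path that avoids $W$ can change rooms only inside these discs.

By the quadrant estimate, the first disc hit from $x$ is $B_{v_x}$ with probability at most $Ch^2r_x^{-2}$. It is $B_{v_x'}$ with probability at most $Cr_x^2h^2$, since the path must first reach $\partial B(v_x,1/2)$. From any $B_v$, a different disc is reached before $W$ with probability at most $Ch^2$, as one sees by restarting on $\partial B(v,1/2)$. The next different disc visited is always a lattice neighbor.

Let $n(v,x)$ be the graph distance from $v$ to $\{v_x,v_x'\}$. We conclude that
$$
\pi_{v_x}(x)\le Ch^2r_x^{-2},\qquad \pi_{v_x'}(x)\le Ch^2r^2,\qquad \pi_v(x)\le C_rh^2(Ch^2)^{n(v,x)}. \tag{A.1}
$$

*Step 2. The function $\psi$.* Let $\sigma$ be the exit time from the square $Q_y$. The two coordinates parallel to its sides are independent. So $\mathbb P^y(\sigma>t_1)\ge cr_y^2$ and $\mathbb P^y(\sigma>s)\le Cr_y^2/s$, while $\mathbb P^y(\sigma>s)\le Cr_y^2e^{-cs}$ for $s\ge1$. Hence
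$$
\mathbb E^y[\sigma]\le Cr_y^2\Lambda,\qquad \mathbb E^y[\zeta]\le\mathbb E^y[\sigma]+C_rh^2\le Cr_y^2\Lambda. \tag{A.2}
$$
The Markov property at $t_1$ gives $\mathbb P^y(t_1\le\zeta\le t_2)\ge cr_y^2$. By (2.1) and (2.2),
$$
c\,r_y^2\,s\,1_{\{s\le s_0\}}\le\psi(s,y)\le C\Lambda r_y^2\,s. \tag{A.3}
$$
This proves (iv), because $p_s$ dominates the transition density killed on leaving $Q_y$.

*Step 3. Upper bounds.* By (A.3), $w(x,y)\le C\Lambda r_y^2\,G^{(2)}(x,y)$, where
$$
G^{(2)}(x,y):=\int_0^\infty s\,p_s(x,y)\,ds=\int G(x,z)G(z,y)\,dz .
$$
Let $q_v(z)$ be the probability that, starting from $z$, the first of the discs $\overline B(v',h)$, $v'\in\mathbb Z^2$, entered before $W$ is the one centered at $v$. It vanishes outside the closures of the four rooms at $v$, and $q_v(z)\le C\min\{1,h^2|z-v|^{-2}\}$. In particular $\int q_v^2\le Ch^2$.

We have $G(\xi',\xi)\le C$ for $|\xi'-v|=2h$ and $|\xi-v|\le h$. This follows by comparison with the complement of one segment of $W\cap B_v$, and scaling. Hence $G(x,\xi)\le C\pi_v(x)$ for $|\xi-v|\le h$. By symmetry of $G$ and the strong Markov property from $z$,
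$$
G(x,z)\le G_{Q_x}(x,z)+C\sum_v\pi_v(x)q_v(z), \tag{A.4}
$$
where $G_{Q_x}$ is the Green function of $Q_x$, extended by zero.

Put $\mu_v(x):=\int G_{Q_x}(x,z)q_v(z)\,dz$. This vanishes unless $v$ is a door of $Q_x$. If $\vartheta\in(0,\pi/2)$ is the polar angle at a door $v$, then $\frac12\Delta[\vartheta(\frac\pi2-\vartheta)]=-|z-v|^{-2}$. So the Green potential of $|z-v|^{-2}$ in $Q_x$ is bounded by a universal constant. For $v=v_x'$, stop the path on $\partial B(v_x,1/2)$; before that time $|X-v|\ge1/2$. Using (A.2) and the quadrant estimate, we obtain
$$
\mu_{v_x}(x)\le Ch^2,\qquad \mu_{v_x'}(x)\le Ch^2r^2\Lambda. \tag{A.5}
$$

For $Q_x\ne Q_y$, multiply the bounds (A.4) for $x$ and for $y$, and integrate:
$$
G^{(2)}(x,y)\le C\sum_v\big[\mu_v(x)\pi_v(y)+\pi_v(x)\mu_v(y)\big]+Ch^2\sum_{|v-v'|\le1}\pi_v(x)\pi_{v'}(y).
$$
Set aside the term of the first sum that belongs to a common door of $Q_x$ and $Q_y$, if there is one. By (A.1) and (A.5), all remaining terms total at most $C_rh^6$, even after summation over $y$. The term set aside is at most $Ch^4(r_x^{-2}+r_y^{-2})$ if $v_x=v_y$. Otherwise it is at most $C\Lambda r^2h^4(r_x^{-2}+r_y^{-2})$. This proves (ii), (iii), and the upper bound in (i).

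*Step 4. The lower bound in (i).* Put $v:=v_x=v_y$ and $O:=B(v,4r)\setminus W$. Let $O_x:=Q_x\cap O$, and let $\xi_x$ be the point of the edge of $x$ at distance $h$ from $v$. Define $O_y$ and $\xi_y$ likewise.

After a rigid motion, squaring maps $O_y$ onto a half-disc that contains $B(r_y^2,r_y^2)$, and it sends $\xi_y,y$ to $h^2,r_y^2$. Therefore
$$
G_{O_y}(\xi_y,y)\ge\frac1\pi\log\frac{r_y^2}{r_y^2-h^2}\ge\frac{h^2}{\pi r_y^2},
$$
and similarly for $x$. The scale-invariant Harnack inequality in $B(v,2h)\setminus W$ gives $G_O(\cdot,y)\ge ch^2r_y^{-2}$ on $\partial B(\xi_x,h/4)$. On this circle $G_{O_x}(\cdot,\xi_x)\le C$. By the maximum principle,
$$
G_O(x,y)\ge ch^2r_y^{-2}\,G_{O_x}(x,\xi_x)\ge ch^4r_x^{-2}r_y^{-2}.
$$
By Harnack's inequality, the same lower bound holds for $G_O(z,y)$ when $z\in B(x,r_x/4)$. On that disc $G_O(x,z)\ge c$. Integrating over the disc, and then exchanging $x$ and $y$, we get
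$$
G_O^{(2)}(x,y)\ge ch^4(r_x^{-2}+r_y^{-2}). \tag{A.6}
$$

Cranston and McConnell [6] proved that, in any planar domain, Brownian motion conditioned by a positive harmonic function has expected lifetime at most a universal constant times the area. Applied to $O\setminus\{y\}$ and $G_O(\cdot,y)$, this gives $G_O^{(2)}(\cdot,y)\le Cr^2G_O(\cdot,y)$. Hence, with $p^O_s$ the transition density killed on leaving $O$,
$$
\int_0^\infty s^2p^O_s(x,y)\,ds=2\int G_O(x,z)G_O^{(2)}(z,y)\,dz\le Cr^2G_O^{(2)}(x,y).
$$
For small $r$ it follows that $\int_0^{s_0}s\,p_s^O(x,y)\,ds\ge\frac12G_O^{(2)}(x,y)$. Since $p_s\ge p_s^O$, (A.3) and (A.6) complete the proof. ∎

## B Proof of Lemma 4.3

Here $r$ and $h$ are fixed and $\kappa\to0$. Modulo $\mathbb Z^2$ there are only finitely many possible sites, strengths and thresholds. All estimates are therefore uniform in the circuit, in $S$, and in $z$.

*Step 1. Preliminary bounds.* The Markov property gives
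$$
\mathbb E^x[\delta(t+\zeta)]=\delta(t)+\int G(x,\xi)\,\mathbb E^\xi[\delta'(t+\zeta)]\,d\xi .
$$
Since $|\delta'|\le\ell$, the functions $u$ and $\psi(t,\cdot)$ are Lipschitz near the sites, uniformly in $t$. The stated bounds on $f$ follow for small $\kappa$, because $u(z)<1$, the discs have radius $o(\kappa^2)$, and $\theta_z\ge h^4$ except at the seed's receiver.

Let $|x-z|\le\kappa^2$. The mean value property, on disjoint discs of a fixed radius around the sites, gives $\sum_{y\ne z}G(x,y)\le C\,\mathbb E^x[\zeta]\le C$. Moreover,
$$
G(\xi,y)=\frac1\pi\log\frac1{|\xi-y|}+O(1)=\frac1{\kappa b_y}+O(1)\qquad\text{for }\xi\in\partial K_y. \tag{B.1}
$$
By optional stopping, $K_y$ is hit before $W$ with probability at most $C\kappa G(x,y)$. Consequently:

- The discs other than $K_z$ are hit before $W$ with total probability $O(\kappa)$.
- If $|x-z|=\kappa^2$, then $K_z$ is hit before $W$ with probability $O(\kappa\log(1/\kappa))$.

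By (4.1), we can choose $n_1=n_1(\kappa)$ so that the further pieces are hit from $x$ before $W$ with probability at most $\kappa^2$.

*Step 2. An expansion.* We claim that, for $S\subseteq I^\circ$, $z\in I^\circ\setminus S$ and $|x-z|\le\kappa^2$,
$$
V_S(x)=f(z)+\kappa\big(\theta_z-\Sigma_z(S)\big)+o(\kappa). \tag{B.2}
$$
Put $\tau:=\tau_{F_S}$ and
$$
\Phi(t,\xi):=\kappa\sum_{y\in S}b_y\int_0^\infty p_s(\xi,y)\psi(t+s,y)\,ds .
$$
Each $y\in S$ is interior to $F_S$. So the strong Markov property gives $\Phi(0,x)=\mathbb E^x[\Phi(\tau,X_\tau);\tau<\zeta]$.

We have $0\le\psi\le1$, $|\psi(t+s,y)-\psi(t,y)|\le2\ell s$, and $\int_0^\infty s\,p_s(\xi,y)\,ds\le C$. Together with (B.1) and Step 1, these imply
$$
\Phi(t,\xi)=\psi(t,\xi)+O(\kappa)\qquad\text{for }\xi\in\partial K_y,\ y\in S,\ t\ge0 .
$$
Also $u-f=O(\kappa)$ on the discs, and $\mathbb P^x(\tau<\zeta)=O(\kappa)$. Comparison with (4.2) yields
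$$
u(x)-V_S(x)=\Phi(0,x)+O(\kappa^2)=\kappa\sum_{y\in S}b_yw(x,y)+O(\kappa^2).
$$
Each $w(\cdot,y)$ is continuous at $z$. By Harnack's inequality, $w(x,y)\le G(x,y)\le CG(z,y)$, which is summable over all sites $y\ne z$. Hence the last sum equals $\Sigma_z(S)+o(1)$. Since $u(x)=f(z)+\kappa\theta_z+O(\kappa^2)$, (B.2) follows.

Adding further pieces to $S$ changes $V_S(x)$ by at most $\kappa^2$. So (B.2) proves (ii), for any $c_0\le\kappa h^4/2$.

*Step 3. Forcing.* Let $S$ and $z$ be as in (i). By (B.2), $f-V_S\le C\kappa$ on all discs. On $W$ this difference vanishes, and on the further pieces it is at most $1$.

Let $|\xi-z|=\kappa^2$ and $\tau\le\tau_{F_S}$ with $X_\tau\in Z$. By (2.3), Step 1 and (B.2), for small $\kappa$,
$$
\mathbb E^\xi[\delta(\tau)f(X_\tau)]\le V_S(\xi)+\mathbb E^\xi[(f-V_S)^+(X_\tau)]\le V_S(\xi)+o(\kappa)\le f(z)-\tfrac12\kappa h^4. \tag{B.3}
$$

Now start from $x\in K_z$, with $\tau$ as above, and let $\sigma$ be the exit time from $B(z,\kappa^2)$. On $\{\tau\le\sigma\}$ we have $X_\tau\in K_z$, so $f(X_\tau)=f(z)$. On $\{\tau>\sigma\}$, use $\delta(\tau)\le\delta(\tau-\sigma)$ and apply (B.3) conditionally at time $\sigma$. This gives
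$$
\mathbb E^x[\delta(\tau)f(X_\tau)]\le f(z)-f(z)\,\mathbb E^x[1-\delta(\tau);\,\tau\le\sigma]-\tfrac12\kappa h^4\,\mathbb P^x(\tau>\sigma).
$$
By (2.1), the right side is at most $f(x)-c_0\langle\tau\rangle_x$ for a suitable $c_0>0$. Remark 3.1 then yields (i). ∎
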